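# Sparse Linear Systems with a Low-Rank CPD Solution: Generic Uniqueness and Sharp Sparsity Thresholds

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A tensor of order $N$, size $I_1\times\cdots\times I_N$ and rank at most $R$ is determined, with probability one, by $R(I_1+\cdots+I_N-N+1)+1$ generic linear equations. This known result uses a dense coefficient matrix. We show that almost all coefficients can be zero, with no additional equations and no genericity assumption on the tensor. Let $K$ be the number of tensor entries. For underdetermined systems of any size and rank, a random pattern with on average $20N\log K$ nonzeros per column suffices with high probability. For fixed order and large, comparable dimensions, and with at most $(1-\varepsilon)K$ equations, we find the exact threshold: with high probability, a Bernoulli pattern fails only if it has an empty column. For large $I\times\cdots\times I$ tensors of fixed order $N\ge3$ and $R\le\sqrt I$, almost every pattern with $N+1$ nonzeros per column suffices. If moreover $R\ge35N$, no pattern with at most $N$ nonzeros per column does.

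KEY WORDS: canonical polyadic decomposition; multilinear systems; generic uniqueness; sparse matrices; compressed sensing

## 1. INTRODUCTION

The canonical polyadic decomposition (CPD) describes a large tensor by a few factor matrices [1]. A low-rank tensor can therefore be determined by far fewer equations than it has entries. Boussé, Vervliet, Domanov, Debals and De Lathauwer [2] studied this through linear systems with a CPD constrained solution (LS-CPD):

$$\mathbf A\,\mathrm{vec}(\mathcal X)=\mathbf b,\qquad \operatorname{rank}(\mathcal X)\le R. \tag{1}$$

Here $\mathcal X$ has size $I_1\times\cdots\times I_N$, and $\mathbf A$ has $M$ rows and $K=I_1\cdots I_N$ columns. Put $d=I_1+\cdots+I_N-N+1$. Their uniqueness result [2, Lemma 1] concerns an arbitrary tensor $\mathcal X_0$ of rank at most $R$. If $M\ge Rd+1$, $\mathbf A$ is generic and $\mathbf b=\mathbf A\,\mathrm{vec}(\mathcal X_0)$, then $\mathcal X_0$ is the only solution of (1).

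The number of equations is now well understood. Dimension plus one generic equations suffice for general algebraic models [3, 4], and over $\mathbb C$ one generic equation fewer leaves as many solutions as the degree of the model [4]. Later progress has weakened the hypothesis on $\mathbf A$. Gesmundo, Grosdos and Uschmajew [5] allow the rows to be generic points of any irreducible variety that is not contained in a hyperplane. This covers rank-1 rows, for example. Such a row still has no zero entry, so every unknown occurs in every equation.

The results that we know for sparse equations each give up part of the conclusion. Hamaguchi and Tanigawa [6] show that about $I\log I$ random entries determine a generic $I\times\cdots\times I$ tensor of fixed order and rank. Sampling entries cannot identify every tensor, since it cannot even identify the zero tensor. Sparse sketches give least-squares guarantees for CPD regression, but use more rows than parameters by polylogarithmic factors [7]. For matrices, the constructions of Roth [8] and of Forbes and Shpilka [9] use equations supported on antidiagonals, and their number of nonzeros per column grows linearly with $R$.

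In this paper we keep the entire conclusion of [2, Lemma 1], including the number of equations, and ask how sparse $\mathbf A$ can be. We give three answers.

- **Any size and rank with $Rd<K$.** It suffices to keep each coefficient with probability $20\log K/(R\max_nI_n)$ (Theorem 1).
- **Fixed order, comparable dimensions and $M\le(1-\varepsilon)K$.** As $K\to\infty$, the threshold for this probability is $\log K/M$, and with high probability the only obstruction is an empty column (Theorem 2).
- **Large $I\times\cdots\times I$ tensors of fixed order $N\ge3$, with $35N\le R\le\sqrt I$ and $M=Rd+1$.** The least possible bound on the number of nonzeros per column is exactly $N+1$ (Theorems 3 and 4). The $(Rd+1)K$ nonzeros of a dense matrix are thus reduced to the optimal $(N+1+o(1))K$.

These results concern uniqueness for exact data. We make no claim about efficient recovery or sensitivity to noise.

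Several ideas in the proofs come from earlier work. Lemma 1 is a Hall-type criterion of the kind used by Eisenbud and Sturmfels for sparse systems of parameters [10]. The weights in Lemma 2 follow Draisma's tropical approach to secant varieties [11]. Lemma 3 rests on the representation of a tensor by its fibers [12], Lemma 4 adapts the degree counting of Heintz and Schnorr [13], and Lemma 5 uses Shearer's argument [14]. The matching estimates are in the style of Erdős and Rényi [15]. The proof of Theorem 4 obtains small dependencies from short cycles, as in [16].

Notation and prerequisites complete this introduction. Section 2 reduces uniqueness to bounds on dimensions, and Section 3 derives such bounds. The main theorems are in Section 4. Two consequences are given in Section 5, and Section 6 lists open questions.

### 1.1. Notation and definitions

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, logarithms are natural, and $[m]=\{1,\dots,m\}$. We assume $N\ge2$ and $I_n\ge2$. The set $E=[I_1]\times\cdots\times[I_N]$ indexes both the entries of a tensor and the columns of $\mathbf A$, and we identify a tensor with its vectorization. Its *support* is the set of positions of its nonzero entries.

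We write $[\![\mathbf U^{(1)},\dots,\mathbf U^{(N)}]\!]$ for the tensor with entries

$$x_e=\sum_{r=1}^R\prod_{n=1}^N u^{(n)}_{e_nr},\qquad e=(e_1,\dots,e_N)\in E. \tag{2}$$

The complex tensors of this form constitute the set $S_R$. Its dimension is denoted by $D_R$. We have $d\le D_R\le Rd$ and $D_{2R}\le2D_R$. All dimensions are complex dimensions of Zariski closures.

A *mode-$n$ fiber* is a subset of $E$ on which only the $n$th index varies. The *offset* of $e$ is $\Delta(e)=(e_2-e_1,\dots,e_N-e_1)$. A *diagonal* is a nonempty set consisting of all positions with a given offset. Two positions on the same diagonal differ in every index. Each diagonal contains a position with an index equal to 1, so there are at most $\sum_nK/I_n$ diagonals.

"With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$. Constants, including those in $O(\cdot)$, depend only on the quantities declared fixed.

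### 1.2. Algebraic and probabilistic prerequisites

We use Hall's marriage theorem, the theorem on the dimension of fibers, and the following standard facts. See [17, 18] for the first two.

**(F1)** If $j$ nonconstant polynomials in $m$ variables have pairwise coprime leading monomials for some monomial order, then their common zero set has dimension at most $m-j$.

**(F2)** Let $Y$ be an irreducible affine variety that is not contained in a given hyperplane. The components of their intersection have dimension $\dim Y-1$, and their degrees sum to at most $\deg Y$. Moreover, the closure of $S_R$ is irreducible and has degree at most $N^{D_R}$. To obtain the last bound, restrict (2) to a generic affine space of dimension $D_R$ and apply Bézout's theorem.

**(F3)** Chernoff's bounds hold for a binomial variable $Z$ with parameters $m,q$ and mean $\mu=mq$. For $0<x\le\mu$ we have $\Pr(Z\le x)\le \exp(x-\mu)(\mu/x)^x$. For $q\le a<1$ we have $\Pr(Z\ge am)\le\exp(-m\,\mathrm{KL}(a,q))$, where

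$$\mathrm{KL}(a,q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}.$$

We also use $\binom mj\le(\mathrm em/j)^j$ and $\binom m{um}\le\exp(mH(u))$, with $H(u)=-u\log u-(1-u)\log(1-u)$.

## 2. LS-CPD WITH A SPARSE COEFFICIENT MATRIX

Subsection 2.1 defines the uniqueness property of a sparsity pattern. Subsection 2.2 gives a criterion for it.

### 2.1. Definition

A *pattern* is a set $P\subseteq[M]\times E$. A matrix *has pattern $P$* if its entries outside $P$ are zero. Column $e$ *meets* row $m$ if $(m,e)\in P$. The *weight* of a column is the number of rows that it meets.

**Definition 1.** A pattern $P$ is *$R$-identifying* if the following holds for every tensor $\mathcal X_0$ over $\mathbb K$ of rank at most $R$. For Lebesgue-almost every $\mathbf A$ over $\mathbb K$ with pattern $P$, the only solution of (1) with $\mathbf b=\mathbf A\mathcal X_0$ is $\mathcal X_0$.

One pattern must thus serve all tensors $\mathcal X_0$. In these terms, [2, Lemma 1] says that the full pattern is $R$-identifying when $M\ge Rd+1$. Appending rows preserves the property. An empty column destroys it, because the null space of $\mathbf A$ then contains a tensor with a single nonzero entry.

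### 2.2. A criterion for generic uniqueness

For $T\subseteq E$, define

$$\delta(T)=\max_{\mathcal X_0\in S_R}\ \dim\{\mathcal X\in S_R:\ \mathcal X-\mathcal X_0\text{ is supported in }T\}.$$

For a set of rows $W\subseteq[M]$, let $T_W$ be the set of columns that meet no row outside $W$. Throughout the paper we write

$$\Omega_W=E\setminus T_W,\qquad s=|W|,\qquad k=M-s,\qquad u=s/M.$$

**Definition 2.** Let $D\ge D_R$ be an integer. A pattern is *$(R,D)$-admissible* if every $W\subseteq[M]$ satisfies at least one of the following conditions:

- **(a)** for every $j$, any $j$ columns of $T_W$ together meet at least $j$ rows;
- **(b)** $\delta(T_W)<s$;
- **(c)** $\delta(T_W)\le D-k$.

Condition (c) always holds when $k=0$. Condition (a) holds if $|T_{W'}|\le|W'|$ for all $W'\subseteq W$.

**Lemma 1.** Let $P$ be $(R,D)$-admissible. If $M\ge D+1$, then $P$ is $R$-identifying. If $M\ge D$, then almost every $\mathbf A$ with pattern $P$ has no nonzero element of $S_R$ in its null space.

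*Proof*

Fix $\mathcal X_0$ and a nonempty set $\Sigma\subseteq E$. Let $Z$ be the set of $\mathcal X\in S_R$ for which $\mathcal X-\mathcal X_0$ has support exactly $\Sigma$. Let $W$ be the set of rows met by $\Sigma$, so that $\Sigma\subseteq T_W$. Call $\mathbf A\in\mathbb C^P$ *bad* if $\mathbf A(\mathcal X-\mathcal X_0)=\mathbf 0$ for some $\mathcal X\in Z$.

If (a) holds, Hall's theorem matches the columns of $T_W$ to distinct rows. The corresponding minor is a nonzero polynomial on $\mathbb C^P$, and it vanishes at every bad matrix.

Otherwise, suppose that $M\ge D+1$. Both (b) and (c) then give $\dim Z<s$. For fixed $\mathcal X\in Z$, the equation $\mathbf A(\mathcal X-\mathcal X_0)=\mathbf 0$ imposes one nontrivial linear condition on each row in $W$. The pairs $(\mathcal X,\mathbf A)$ satisfying it therefore have dimension at most $\dim Z+|P|-s<|P|$. Again the bad matrices lie in a proper subvariety.

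For the second claim take $\mathcal X_0=0$. Now (b) and (c) give $\dim Z\le s$, so the pairs have dimension at most $|P|$. Each bad matrix is paired with all nonzero multiples of some $\mathcal X$. Hence the bad matrices have dimension at most $|P|-1$.

There are finitely many sets $\Sigma$, and a proper subvariety of $\mathbb C^P$ meets $\mathbb K^P$ in a null set. □

For the full pattern, $T_W$ is empty unless $k=0$. Lemma 1 therefore contains [2, Lemma 1].

## 3. LOW-RANK TENSORS WITH PRESCRIBED ENTRIES

To apply Lemma 1 we need bounds on $\delta(T)$. They must hold for every $\mathcal X_0$, so the rank of a Jacobian at a generic point does not suffice. Subsection 3.1 treats sets $T$ with a small complement, Subsection 3.2 treats thin sets, and Subsection 3.3 provides the tools for the range in between.

### 3.1. Diagonals

**Lemma 2.** Let $\Omega\subseteq E$ be contained in at most $R$ diagonals, and prescribe arbitrary values $b_e$ for $e\in\Omega$. The factor matrices with $x_e=b_e$ for all $e\in\Omega$ form a set of dimension at most $R\sum_nI_n-|\Omega|$. Consequently, $\delta(T)\le D_R-|\Omega|$ for every $T$ disjoint from $\Omega$.

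*Proof*

Choose distinct vectors $\mathbf c_1,\dots,\mathbf c_R\in\mathbb Z^{N-1}$ that include all offsets occurring in $\Omega$. The function

$$\omega_r(e)=2\langle\mathbf c_r,\Delta(e)\rangle-\|\mathbf c_r\|^2=\|\Delta(e)\|^2-\|\Delta(e)-\mathbf c_r\|^2$$

is a sum of functions of the single indices $e_n$. We can therefore assign weights to the variables so that the $r$th monomial in (2) has weight $\omega_r(e)$. Order monomials by total degree, then by weight, then lexicographically.

For $e\in\Omega$, the leading monomial of $x_e-b_e$ is the one with $\mathbf c_r=\Delta(e)$. Positions on different diagonals have different values of $r$. Positions on the same diagonal differ in every index. The leading monomials are thus pairwise coprime, and (F1) gives the first claim.

Every nonempty fiber of the map (2) has dimension at least $R\sum_nI_n-D_R$. Subtracting this number gives the second claim. □

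### 3.2. Crosses

A *cross* is a pair $(F,Q)$, where $F$ is a union of at most $R$ fibers of each mode and $Q=J_1\times\cdots\times J_N$ with $|J_n|\le R$. There are at most $K^{2NR}$ crosses.

**Lemma 3.** For every $T\subseteq E$ there is a cross $(F,Q)$ such that

$$\delta(T)\le|T\cap(F\cup Q)|\qquad\text{and}\qquad\delta(T)\le|T\cap F|+NR^2.$$

*Proof*

Let $\mathcal X\in S_R$ be nonzero. For each $n$, choose at most $R$ mode-$n$ fibers of $\mathcal X$ that form a basis of its mode-$n$ space, and collect them in a matrix $\mathbf B_n$. Choose rows $J_n$ such that the submatrix $\mathbf B_n[J_n]$ is invertible. This defines a cross.

Multiplying the subtensor $\mathcal X|_Q$ by $\mathbf B_n\mathbf B_n[J_n]^{-1}$ in each mode $n$ returns $\mathcal X$. For each of the finitely many choices, $\mathcal X$ is thus a rational function of its entries in $F\cup Q$.

If $\mathcal X-\mathcal X_0$ is supported in $T$, only the entries in $T$ vary. This gives the first bound for each choice. The subtensor $\mathcal X|_Q$ has rank at most $R$, so it has at most $NR^2$ parameters. This gives the second. Finally, take a choice for which the dimension is largest. □

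### 3.3. Supports

A random set is unlikely to support a low-rank tensor with many nonzero entries.

**Lemma 4.** Let $T$ contain each position independently with probability at most $q<1$, and let $t\ge1$ be an integer. The probability that some tensor in $S_{2R}$ is supported in $T$ and has at least $t$ nonzero entries is at most

$$\left(\frac{N}{1-\sqrt q}\right)^{D_{2R}}q^{t/2}.$$

*Proof*

Let $G,G'\subseteq E$ be disjoint, with $j=t-|G|\ge0$. Let $Y$ be an irreducible variety of dimension $m$ on which the coordinates in $G'$ vanish. Condition on $G\subseteq T$ and $G'\cap T=\emptyset$. We claim that $Y$ contains a tensor supported in $T$ with at least $t$ nonzero entries with probability at most

$$\deg(Y)\binom{m+j}{j}q^j. \tag{3}$$

We use induction on $m+j$. The case $j=0$ is trivial. Let $j\ge1$. If all coordinates outside $G$ vanish on $Y$, the probability is zero. Otherwise choose $e\notin G\cup G'$ such that $x_e$ does not vanish identically on $Y$.

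If $e\in T$, we add $e$ to $G$. This case contributes at most $q\cdot\deg(Y)\binom{m+j-1}{j-1}q^{j-1}$.

If $e\notin T$, the tensor must lie in a component of $Y\cap\{x_e=0\}$, and we add $e$ to $G'$. There is no such component when $m=0$. By (F2), this case contributes at most $\deg(Y)\binom{m+j-1}{j}q^j$. The two contributions add up to (3).

Apply (3) to the closure of $S_{2R}$ with $G=G'=\emptyset$. The result follows from (F2) and the inequality $\binom{m+t}{t}q^{t/2}(1-\sqrt q)^m\le1$. □

A perturbation with small support can use only about half of the parameters.

**Lemma 5.** Fix $N$. Let $I_1=\cdots=I_N=I\to\infty$ and $R=o(I)$. Uniformly over sets $\Sigma\subseteq E$ with $|\Sigma|=O(RI)$, we have $\delta(\Sigma)\le(N/2+o(1))RI$.

*Proof*

Fix $\mathcal X_0$ and $1\le R'\le R$. Consider the tuples of factor matrices with $R'$ columns, all nonzero, whose tensor agrees with $\mathcal X_0$ outside $\Sigma$. It suffices to bound the dimension of an irreducible component $Y$ of this set. For $J\subseteq[N]$, let $h(J)$ be the dimension of the projection of $Y$ onto the factor matrices indexed by $J$.

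We first bound $h(\{1,2\})$. Choose vectors $\mathbf v_3,\dots,\mathbf v_N$ such that all numbers $c_r=\prod_{n\ge3}\mathbf v_n^{\mathrm T}\mathbf u_r^{(n)}$ are nonzero on a dense open subset of $Y$. Contracting the tensor with these vectors gives the matrix $\mathbf U^{(1)}\mathrm{diag}(\mathbf c)\mathbf U^{(2)\mathrm T}$. Its entries are prescribed by $\mathcal X_0$, except at the $O(RI)$ positions in the projection of $\Sigma$.

Let $L=\lceil\sqrt{RI}\rceil$. The matrix diagonals with offsets $0,\dots,L-1$ each have at least $I-L$ positions. Some $R'$ of them together contain only $O(R^2I/L)=o(RI)$ exceptional positions. They therefore contain at least $R'I-o(RI)$ prescribed entries.

By Lemma 2 for matrices, the pair $(\mathbf U^{(1)}\mathrm{diag}(\mathbf c),\mathbf U^{(2)})$ varies in a set of dimension at most $R'I+o(RI)$. Adding the $R'$ parameters of $\mathbf c$ gives $h(\{1,2\})\le(1+o(1))RI$. The same bound holds for every pair of modes.

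The function $h$ is a transcendence degree, so it is submodular. The increments $g_n=h([n])-h([n-1])$ thus satisfy $g_n+g_{n'}\le h(\{n,n'\})$ for $n\ne n'$. Averaging over all pairs gives $\dim Y=\sum_ng_n\le(N/2+o(1))RI$. □

## 4. GENERIC UNIQUENESS

We treat arbitrary sizes in Subsection 4.1 and find the exact threshold for independent entries in Subsection 4.2. Subsections 4.3 and 4.4 determine the optimal column weight. A *Bernoulli pattern of density $p$* contains each element of $[M]\times E$ independently with probability $p$.

### 4.1. Arbitrary sizes

**Theorem 1.** Let $Rd<K$, $M\ge Rd+1$ and

$$p\ge\frac{20\log K}{R\max_nI_n}.$$

A Bernoulli pattern of density $p$ is $R$-identifying with probability at least $1-2K^{-2}$.

*Proof*

We may discard rows. We prove $(R,Rd)$-admissibility for $M\in\{Rd,Rd+1\}$ and then apply Lemma 1. Assume that $I=I_1$ is the largest dimension, and put $\rho=\lceil R/2\rceil$. Since $M\le K$, there are at most $K^k$ sets $W$ with a given $k$.

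*Case 1: $1\le k\le R$.* If $|\Omega_W|\ge k$, any $k$ of its positions lie on at most $R$ diagonals, and Lemma 2 gives (c). We have $K-k\ge K/2\ge RI/2$. The probability that $|\Omega_W|<k$ for some $W$ with this $k$ is therefore at most

$$K^{2k}(1-p)^{k(K-k)}\le K^{-8k}.$$

*Case 2: $R<k\le\rho I/2$.* Consider the event that, for some $W$ with this $k$, some union of $\rho$ distinct mode-1 fibers contains fewer than $k$ positions of $\Omega_W$. Its probability is at most

$$K^k\,K^\rho\,K^k\,(1-p)^{k\rho I/2}\le K^{3k}K^{-5k}=K^{-2k}.$$

Suppose that it does not occur. Write $\mathcal X=\sum_r\mathbf x_r\otimes\mathcal Y_r$, where the $\mathcal Y_r$ are nonzero rank-1 tensors of order $N-1$. Up to scaling, the $\mathcal Y_r$ have $R(d-I)$ parameters in total. If they are fixed and span a space of dimension $\rho'$, then $\mathcal X$ ranges over a linear space of dimension $\rho'I$.

If $\rho'<\rho$, this dimension is at most $RI/2\le RI-k$. If $\rho'\ge\rho$, there are $\rho$ mode-1 fibers whose entries are independent linear functions on that space. At least $k$ of these entries are prescribed, which again leaves dimension at most $RI-k$. Hence $\delta(T_W)\le Rd-k$, which is (c).

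*Case 3: $k>\rho I/2$.* A column belongs to $T_W$ with probability $(1-p)^k\le K^{-5}$. The probability that $|T_W|>s$ for some such $W$ is at most

$$\sum_{s\ge0}K^sK^{s+1}K^{-5(s+1)}.$$

Outside this event (a) holds, because subsets of $W$ also fall under Case 3.

The total failure probability is at most $\sum_{k\ge1}K^{-2k}+\sum_{s\ge0}K^{-3s-4}\le2K^{-2}$. □

For $M=Rd+1\le NR\max_nI_n$, the smallest density allowed gives an expected column weight of at most $20N\log K$.

### 4.2. The threshold for Bernoulli patterns

The next theorem uses the true dimension $D_R$ and allows ranks far above the dimensions $I_n$.

**Theorem 2.** Fix $N\ge2$, $\beta\ge1$ and $0<\varepsilon<1$. Let $K\to\infty$ with $\max_nI_n\le\beta\min_nI_n$, and let $R$, $M$ and $p$ vary arbitrarily subject to

$$D_R+1\le M\le(1-\varepsilon)K.$$

Then, w.h.p., a Bernoulli pattern of density $p$ is $R$-identifying if and only if it has no empty column. In particular, if $pM=\log K+c+o(1)$ for a real constant $c$, the probability that it is $R$-identifying tends to $\exp(-\mathrm e^{-c})$.

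*Proof*

Put $w=pM$ and $\theta=\min\{1/(5N),\varepsilon/8\}$. Note that $M\ge d\ge K^{1/N}$. The number of empty columns is binomial with parameters $K$ and $(1-p)^M$. If $w<(1-\theta)\log K$, its mean tends to infinity, so there is an empty column w.h.p. If $w=\log K+c+o(1)$, it converges to a Poisson variable with mean $\mathrm e^{-c}$.

By Lemma 1, it remains to show the following for $w\ge(1-\theta)\log K$: w.h.p., the pattern has an empty column or is $(R,D_R)$-admissible. The argument needs only $M\ge D_R$. Sets with $s>D_R$ satisfy (b), so we assume $s\le D_R$.

*Case 1: $s\le\theta M$.* Suppose that (a) fails and no column is empty. A minimal violating set consists of $j+1$ columns that meet exactly $j$ rows, with $1\le j\le\theta M$. By minimality, each of these rows meets at least two of the columns. With $\lambda=K\exp(-(1-\theta)w)$, the expected number of such configurations is at most

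$$\binom Mj\binom K{j+1}\left(\binom{j+1}2p^2\right)^j(1-p)^{(M-j)(j+1)}\le\mathrm e\lambda\left(\frac{\mathrm e^2\lambda w^2}{M}\right)^j.$$

We have $\lambda\le K^{2\theta}$ and $\lambda w^2\le K^{2\theta}\log^2K$. The sum over $j$ is thus $O(K^{4\theta-1/N}\log^2K)=o(1)$.

*Case 2: $s>\theta M$ and $pk\ge C_0$,* where $C_0\ge2$ is a sufficiently large constant. Apply Lemma 4 with $q=\exp(-C_0)$ and $t=\lceil\theta M\rceil$. The failure probability, summed over all $W$, is at most

$$2^M(2N)^{2M}\exp(-C_0\theta M/2)=o(1).$$

So, w.h.p., every difference $\mathcal X-\mathcal X_0$ supported in $T_W$ has fewer than $\theta M$ nonzero entries. These differences lie in finitely many subspaces of dimension less than $\theta M$, and (b) holds.

*Case 3: $k\ge1$ and $pk<C_0$.* Here $k<C_0M/w=o(M)$, so $Rd\ge D_R\ge s\ge M/2$. Put $B=2\beta N^2$. The number of diagonals is at most

$$\frac{NK}{\min_nI_n}\le\frac{\beta N^2K}{d}\le\frac{BRK}{M}.$$

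If $|\Omega_W|\ge BkK/M$, then at most $R$ diagonals suffice to cover $k$ positions of $\Omega_W$, and Lemma 2 gives (c).

The variable $|\Omega_W|$ is binomial with mean $\mu\ge K(1-\exp(-pk))$. This is at least a constant multiple of $kwK/M$, so $BkK/M=o(\mu)$. By (F3), a given $W$ fails with probability at most $\exp(-(1-o(1))\mu)$.

If $pk\le\varepsilon/2$, then

$$\mu\ge\frac{(1-\varepsilon/4)(1-\theta)}{1-\varepsilon}\,k\log K\ge(1+\varepsilon/2)\,k\log K,$$

and there are at most $K^k$ sets $W$ for each $k$. If $pk>\varepsilon/2$, then $\mu$ is at least a constant multiple of $K$. There are only $\exp(o(M))$ such sets $W$, because $k=o(M)$. In both ranges the union bound tends to zero. □

### 4.3. Constant column weight

In a *random pattern of weight $w$*, each column independently meets a uniformly random set of $w$ rows. Each column then belongs to $T_W$ independently, with probability at most $u^w$.

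**Theorem 3.** Fix $N\ge3$. Let $I_1=\cdots=I_N=I\to\infty$ and $M=Rd+1$. A random pattern of weight $w$ is $R$-identifying w.h.p. in each of the following situations:

- **(i)** $R\le\sqrt I$ and $w=N+1$;
- **(ii)** $R\le I^{1-\gamma}$ and $w=\lceil5N/\gamma\rceil$, for a fixed $0<\gamma\le1/2$.

*Proof*

We prove $(R,Rd)$-admissibility for $M\in\{Rd,Rd+1\}$ and then apply Lemma 1. In situation (i), set $\gamma=1/2$. In both situations

$$w\ge N+1\ge4,\qquad RI\le M\le NRI,\qquad M=(1-o(1))NRI.$$

Put $s_1=I^\alpha R^2$ with $\alpha=\min\{1/(2N),\gamma/2\}$. The small constants $\kappa>0$ and $\tau>0$ are chosen in Cases 1 and 3, respectively.

*Case 1: $1\le k\le\kappa M$.* Fix $\eta>0$ with $(1-\eta)^3(N+1)\ge N$. Choose $\kappa$ such that $1-(1-x)^{N+1}\ge(1-\eta)(N+1)x$ for $0\le x\le\kappa$.

Let $E_0$ be the union of the diagonals whose offsets lie in $[0,\eta I]^{N-1}$. There are at least $(\eta I)^{N-1}\ge R$ of them, and each has at least $(1-\eta)I$ positions. By (F3),

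$$|\Omega_W\cap E_0|\ge(1-\eta)^2(N+1)\frac kM|E_0|,$$

except with probability $\exp(-ckK/M)$ for a constant $c>0$. Since $K/M\ge I/N$, a union bound over $k$ and the at most $M^k$ sets $W$ shows that this holds for all $W$ w.h.p.

By averaging, some $R$ of these diagonals contain at least $(1-\eta)^3(N+1)kRI/M\ge k$ positions of $\Omega_W$. Lemma 2 gives (c).

*Case 2: $k>\kappa M$ and $u\ge1/2+\tau$.* Apply Lemma 4 with $q=1-\kappa$ and $t=\lceil CM\rceil$. We have $D_{2R}\le2M$. For a large constant $C$, the union bound over all $2^M$ sets $W$ therefore tends to zero.

So, w.h.p., every difference $\mathcal X-\mathcal X_0$ supported in $T_W$ has a support of size $O(RI)$. There are finitely many supports, and Lemma 5 gives $\delta(T_W)\le(1/2+o(1))M<s$. This is (b).

*Case 3: $s\ge s_1$ and $u\le1/2+\tau$.* If (b) fails, Lemma 3 gives a cross with $|T_W\cap F|\ge s-NR^2$. For a fixed cross, $|T_W\cap F|$ is dominated by a binomial variable with parameters $NRI$ and $u^4$.

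Both $NR^2$ and the logarithm of the number of crosses are $o(s)$. In particular, $a=(s-NR^2)/(NRI)$ equals $(1+o(1))u$. Between $a$ and $u$, the derivative of $\mathrm{KL}(\cdot,u^4)$ is $O(\log(1/u))$. By (F3), the probability that some $W$ of size $s$ fails is thus at most

$$\exp\big(Mg(u)+o(s\log(1/u))\big),$$

where

$$g(u)=H(u)-\mathrm{KL}(u,u^4)=2\big[u\log u-(1-u)\log(1-u)\big]+(1-u)\log(1-u^4).$$

The expression in brackets is convex on $[0,1/2]$ and vanishes at both endpoints. Hence $g<0$ on $(0,1/2]$. By continuity we can choose $0<\tau<1/4$ such that $g<0$ on $(0,1/2+\tau]$.

Moreover, $g(u)/(u\log(1/u))\to-2$ as $u\to0$. Thus $g(u)\le-c\,u\log(1/u)$ on $(0,1/2+\tau]$ for a constant $c>0$. The failure probability is exponentially small in $s$, and its sum over $s\ge s_1$ tends to zero.

*Case 4: $s<s_1$, in situation (ii).* Here $u\le I^{-\gamma/2}$. The probability that $|T_W|>s$ for some $W$ of size $s$ is at most

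$$M^s(Ku^w)^{s+1}\le\big(K^2I^{-5N/2}\big)^{s+1}=I^{-N(s+1)/2}.$$

The sum over $s$ tends to zero, which gives (a).

*Case 5: $12N^2R\le s<s_1$, in situation (i).* Here $u\le I^{-1/3}$ and $s\le I^{1+1/(2N)}$. If (b) fails, Lemma 3 gives a cross with $|T_W\cap(F\cup Q)|\ge s$. We have $|F\cup Q|\le2M+R^N$ and $Ru\le s/I$. The failure probability for a given $s$ is therefore at most

$$K^{2NR}\left(\frac{\mathrm e}{u}\cdot\frac{\mathrm e\,(2M+R^N)\,u^{N+1}}{s}\right)^s\le I^{s/6}\left(2\mathrm e^2u^{N-1}+\frac{\mathrm e^2s^{N-1}}{I^N}\right)^s.$$

The last parenthesis is $O(I^{-1/2})$. For large $I$ the bound is at most $I^{-s/6}$, and its sum over $s$ tends to zero.

*Case 6: $s<12N^2R$, in situation (i).* No column is empty. For $s\ge1$, the probability that $|T_W|>s$ for some $W$ of size $s$ is at most

$$\left(\frac{\mathrm eM}{s}\right)^s\left(\frac{\mathrm eKu^{N+1}}{s}\right)^{s+1}=\frac{s}{\mathrm eM}\left(\frac{\mathrm e^2s^{N-1}I^N}{M^N}\right)^{s+1}\le\frac sM\left(\frac{C'}R\right)^{s+1},$$

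where $C'=\mathrm e^2(12N^2)^{N-1}$. If $R\ge2C'$, the sum over $s$ is $O(1/M)$. If $R<2C'$, the sum has a bounded number of terms, each $O(1/M)$. Hence (a) holds w.h.p.

These cases cover all sets $W$ with $k\ge1$. □

### 4.4. Optimality of the weight $N+1$

The weight in Theorem 3(i) cannot be lowered once $R\ge35N$, even if the number of equations is multiplied by a constant.

**Theorem 4.** Fix $N\ge3$ and $B>0$. Let $I_1=\cdots=I_N=I$, $35N\le R\le\sqrt I$ and $M\le BRI$. Every $R$-identifying pattern has only $O(KI^{-1/8})$ columns of weight at most $N$.

*Proof*

We first show that

$$|T_W|\le|W|\qquad\text{whenever }|W|\le R. \tag{4}$$

Otherwise some set of at most $R+1$ columns is dependent for every $\mathbf A$ with the pattern. Let $\Sigma$ be a minimal such set. Almost every $\mathbf A$ has a null vector $\mathcal Y$ with support exactly $\Sigma$. Fix $e\in\Sigma$, and let $\mathcal X_0$ have a one at $e$ and zeros elsewhere. Then $\mathcal X_0-\mathcal Y/y_e$ is a second solution. It has at most $R$ nonzero entries, hence rank at most $R$. This contradiction proves (4), which also implies $M>R$.

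Next we record a fact about multigraphs without loops. Put $t=\lceil M^{1/4}\rceil+3$. A multigraph with $M$ vertices and more than $Mt$ edges contains a subgraph with $v\le17$ vertices and $v+1$ edges. To see this, pass to a subgraph of minimum degree at least $t$ and grow a breadth-first tree. If at most one non-tree edge touched the vertices of depth at most 3, each of these vertices would have at least $t-2$ children. There would then be at least $(t-2)^4>M$ vertices. So there are two such edges. Together with the tree paths from their endpoints to the root, they form the required subgraph.

Let $m$ be the number of columns of weight at most $N$. For each of them, list $N$ distinct rows that include all rows it meets. Put $a=\lfloor R/35\rfloor\ge N$. A random set $W_0$ of $a$ rows contains the first $N-2$ rows of a given list with probability at least

$$\left(\frac{a}{NM}\right)^{N-2}\ge cI^{2-N},$$

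for a constant $c>0$. Fix $W_0$ such that this happens for at least $cmI^{2-N}$ columns. Regard the last two rows in each of their lists as an edge of a multigraph on $[M]$.

Suppose that this multigraph has more than $Mt+18a$ edges. We can then successively remove $a+1$ edge-disjoint subgraphs of the kind above. Their union has $v\le17(a+1)$ vertices and at least $v+a+1$ edges. Adding these vertices to $W_0$ gives a set $W$ with

$$|W|\le v+a\le18a+17\le R,\qquad|T_W|\ge v+a+1.$$

This contradicts (4). Hence $cmI^{2-N}\le Mt+18a$. Since $M\le BI^{3/2}$, the right-hand side is $O(I^{15/8})$, and $m=O(I^{N-1/8})$. □

Consequently, for $35N\le R\le\sqrt I$ and $M=Rd+1$, the smallest $R$-identifying pattern has $(N+1-O(I^{-1/8}))K$ elements.

## 5. APPLICATIONS

Subsection 5.1 obtains uniqueness for all right-hand sides at once. Subsection 5.2 discusses the cost of working with the sparse system.

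### 5.1. One matrix for all tensors

In Definition 1, as in [2], the null set of excluded matrices may depend on $\mathcal X_0$. For dense matrices it is standard that doubling the number of equations removes this dependence; see [4]. The same holds for our patterns.

**Corollary 1.** Assume the hypotheses of Theorem 1, 2 or 3 with $R$ replaced by $2R$, and omit the term $+1$ from the condition on $M$. With the probability stated in that theorem, the pattern has the following property, unless it has an empty column in the case of Theorem 2. For almost every $\mathbf A$ with this pattern, the system (1) has at most one solution for every $\mathbf b$.

*Proof*

The three proofs establish $(2R,D)$-admissibility with $M\ge D$, where $D$ is $2Rd$, $D_{2R}$ and $2Rd$, respectively. For Theorem 1 we first discard any surplus rows. The difference of two solutions lies in $S_{2R}$ and in the null space of $\mathbf A$. By the second claim of Lemma 1, it is zero. □

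### 5.2. Cost of updates and iterations

In the setting of Theorem 3(i), a change in one entry of the tensor alters only $N+1$ entries of $\mathbf b$, whatever the rank.

In the Gauss–Newton method of [2], each nonzero coefficient contributes to $NR$ entries of the Jacobian. For fixed $N$, the residual and the Jacobian can therefore be formed in $O(RI^N)$ operations. The corresponding count for a dense matrix is $O(MRI^N)$ [2, Table I].

## 6. CONCLUSION AND FUTURE RESEARCH

The generic uniqueness bound for LS-CPDs remains valid, for every tensor of rank at most $R$, when the coefficient matrix is very sparse. An expected column weight of $20N\log K$ suffices for underdetermined systems of any size. For fixed order, comparable dimensions and $M\le(1-\varepsilon)K$, empty columns are w.h.p. the only obstruction for a Bernoulli pattern. For large cubical tensors of fixed order $N\ge3$ with $35N\le R\le\sqrt I$, the optimal column weight is $N+1$.

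We do not know whether weight $N+1$ suffices for all larger ranks, or whether any constant weight suffices for all $R\ge I$. It is also open whether Theorem 2 extends to very unequal dimensions. Bounds on the conditioning of these sparse systems would be needed to apply the results to noisy data.
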